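\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Misclassified DID with several data sources]{Sharp Bounds and Point Identification in Difference-in-Differences with a Misclassified Treatment and Several Data Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Denteh and K\'edagni bound the average treatment effect on the treated (ATT) in difference-in-differences (DID) designs with a misclassified treatment by combining data sources whose error rates differ. Under their assumptions of source exogeneity, relevance, and parallel trends within misclassification strata, we derive the sharp identified set, which can be strictly smaller than theirs. We then add their nondifferential and monotonicity conditions, and suppose that the post-treatment outcome is not independent of the recorded treatment and the source. If parallel trends fail for the recorded treatment, the ATT is point identified in closed form. If they hold, the sharp set is an interval, which we characterize. The data reveal which case applies. For two sources and bounded outcomes, one confidence set is valid in finite samples in both cases, and under regularity conditions its expected length is optimal up to a constant. Without the nondifferential condition, one more pre-treatment period point identifies the ATT if the other assumptions extend to that period and the placebo DID is nonzero.
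\end{abstract}

\maketitle

\noindent{\footnotesize\textbf{Keywords}: Difference-in-differences, misclassification, data combination, sharp bounds, weak identification.

\noindent\textbf{JEL subject classification}: C14, C21, C23.}

\section{Introduction}

A difference-in-differences (DID) study needs to know who was treated. In practice this information often comes from a self-report or an imputation, and some units are placed in the wrong group. \citet{DK}, henceforth DK, show that the DID estimand can then differ from the average treatment effect on the treated (ATT) even in sign.

DK's most general remedy uses several data sources with different error rates. Within each recorded treatment arm, the outcome distribution mixes correctly classified and misclassified units, and only the mixing weights vary across sources. Their Theorem~1 partially identifies the mixture components one arm at a time. Their Propositions~3 and~4 turn this into bounds on the ATT under arbitrary and nondifferential misclassification.

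In this paper, we determine exactly what those assumptions imply for the ATT. The starting point is that the two arms are parts of a single mixture. All sources lie on one line in the space of distributions, and the correctly classified and misclassified populations are two unknown points on that line. We obtain four sets of results.

First, under the assumptions of DK's Proposition~3, we derive the sharp identified set (Theorem~\ref{thm:sharp}). It is the image of an explicit planar region under a rational function, and it can be strictly smaller than their set.

Second, and this is our main result, the assumptions of DK's Proposition~4 can deliver point identification (Theorem~\ref{thm:nd}). Suppose that the post-treatment outcome is not independent of the recorded treatment and the source. Then the violation of parallel trends in the \emph{recorded} treatment is identified from two periods. Whenever it is nonzero, the ATT is identified up to sign by a quadratic equation, and DK's monotonicity condition fixes the sign. When it is zero, we give the sharp bounds. A nonzero violation requires misclassification to be related to the baseline outcome, which DK's nondifferential condition permits. It also requires the sources to differ in composition.

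Third, we obtain point identification under differential misclassification from a nonzero placebo DID, provided that monotonicity holds and exogeneity and parallel trends extend to one earlier period (Theorem~\ref{thm:pre}). If all sources sample the same population, DK's exogeneity and relevance conditions exclude differential errors. For that case we use a different model, in which sources combine finitely many unknown error mechanisms. We give sharp bounds when there is one mechanism, and point identification under a rank condition on pre-trends when there are any number (Theorem~\ref{thm:common}).

Finally, we study inference in the nondifferential model with monotonicity, two sources, and bounded outcomes (Theorem~\ref{thm:inf}). If $B$ is the violation of parallel trends, the best attainable expected length of a confidence set at a regular, interior structure is of order
\[
n^{-1/2}+|ATT|\min\{1,\,1/(\sqrt n\,|B|)\}.
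\]
One procedure attains this order without knowledge of $B$.

We illustrate the gains with an example computed exactly. The ATT is $0.1$ and both sources have negative DID estimands. Even when the more accurate source is known, DK's nondifferential bounds are approximately $[-0.18,0.56]$. The sharp set is $\{0.1\}$.

Our work draws on the literatures on misclassification and on finite mixtures. In DID designs, \citet{NN} point out that misclassification can break parallel trends in the recorded treatment, and they obtain point identification in a parametric model with one-sided errors. \citet{AGL} study errors in adoption dates. \citet{Mahajan} and \citet{Lewbel} use an instrument that shifts the true treatment and leaves error rates fixed, whereas the source here shifts error rates. The linear geometry of mixtures with an exclusion restriction is due to \citet{HKS}, on whom DK also build, and \citet{JHS} obtain point identification by adding tail restrictions.

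The idea of identifying latent classes from two variables that are unrelated within classes goes back to \citet{HW}. \citet{HNK} base moment estimators of mixture proportions on it. Our quadratic equation is an instance of that idea, and Theorem~\ref{thm:pre} is a fairly direct application. In Theorem~\ref{thm:nd}, no such pair of variables is assumed to exist, and the main step is to construct one. Theorem~\ref{thm:common} is related in spirit to extrapolation to zero error \citep{KML} and to the use of pre-trends for bias correction \citep{FHS}.

Section~\ref{sec:frame} sets out the model. Section~\ref{sec:id} contains the identification results, Section~\ref{sec:inf} treats inference, Section~\ref{sec:ex} gives the example, and Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\section{Analytical Framework}\label{sec:frame}

We use DK's two-period model,
\begin{equation}\label{eq:model}
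Y_t=Y_t(1)D^*+Y_t(0)(1-D^*),\qquad D=D^*(1-\varepsilon)+(1-D^*)\varepsilon,\qquad t\in\{0,1\}.
\end{equation}
Here $D^*$ is the true treatment, $D$ is the recorded treatment, and $\varepsilon$ indicates an error. We assume $Y_0(1)=Y_0(0)$ and $0<\Pp(D^*=1)<1$. Potential outcomes are real valued and integrable, and their support is unrestricted. The source $S$ takes finitely many values, each with positive probability, and $\pi_s\equiv\Pp(D=1\mid S=s)\in(0,1)$.

The researcher observes the law of $(Y_0,Y_1,D,S)$ and wants $ATT\equiv\E[Y_1(1)-Y_1(0)\mid D^*=1]$. A \emph{structure} is a joint law of all observed and latent variables. The \emph{sharp identified set} collects the ATTs of all structures that satisfy the stated assumptions and generate the observed law.

The following conditions are DK's Assumptions 7, 8, 9, 4, and 5, in that order. Their requirement that the source does not affect potential outcomes or true treatment is built into the notation.

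\begin{assumption}[Source exogeneity]\label{as:ex}
For each $t$, $S\indep(Y_t(0),Y_t(1),D^*)\mid\varepsilon$.
\end{assumption}
\begin{assumption}[Relevance]\label{as:rel}
For each $d$, $\Pp(\varepsilon=1\mid D=d,S=s)$ is not constant in $s$.
\end{assumption}
\begin{assumption}[Parallel trends within strata]\label{as:pt}
$\E[Y_1(0)-Y_0(0)\mid D^*,\varepsilon]$ does not depend on $D^*$.
\end{assumption}
\begin{assumption}[Nondifferential misclassification]\label{as:nd}
$\varepsilon\indep(Y_1(0),Y_1(1))\mid D^*$.
\end{assumption}
\begin{assumption}[Monotonicity]\label{as:mon}
$\bar\rho\equiv1-\Pp(\varepsilon=1\mid D=1)-\Pp(\varepsilon=1\mid D=0)>0$.
\end{assumption}

Assumption~\ref{as:ex} could also be read as applying to both periods together. We call that stronger reading the \emph{joint form} and cover both readings.

We label two of the sources $0$ and $1$, chosen so that the law of $(Y_t,D)$ differs between them for some $t$.\footnote{If no such pair exists, Assumptions~\ref{as:ex}--\ref{as:pt} imply that the law of $(Y_t,D)$ does not depend on $\varepsilon$. The two stratum ATTs are then $\theta_{DID}$ and $-\theta_{DID}$, where $\theta_{DID}$ is the pooled DID estimand. The sharp set is $\{a\theta_{DID}:|a|<1\}$, as one sees by applying Lemma~\ref{lem:complete} to an indicator that is independent of $(Y_0,Y_1,D)$ given $S$.} Let $P_s$ be the law of $(Y_0,Y_1,D)$ given $S=s$, and define the signed measures
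\[
M_x\equiv(1-x)P_0+xP_1,\qquad x\in\mathbb R.
\]
A superscript $t$ denotes the marginal on $(Y_t,D)$, and $M_x[G]$ denotes the integral of $G$. Put
\[
\pi(x)\equiv M_x[D],\qquad J\equiv\{x:0<\pi(x)<1\},\qquad c_G(x)\equiv M_x[DG]-\pi(x)M_x[G].
\]
The extrapolated covariance $c_G$ is an observable polynomial of degree at most two. With $\Delta\equiv Y_1-Y_0$, the DID estimand at $x\in J$ is
\[
\theta(x)\equiv M_x[\Delta\mid D=1]-M_x[\Delta\mid D=0]=\frac{c_\Delta(x)}{\pi(x)(1-\pi(x))}.
\]
Finally, let $e_s\equiv\Pp(\varepsilon=1\mid S=s)$ and $q_\ell\equiv\Pp(D^*=1\mid\varepsilon=\ell)$.

\begin{lemma}\label{lem:line}
Under Assumptions~\ref{as:ex} and~\ref{as:rel}, $q_0,q_1\in(0,1)$, and each source has a unique position $x_s$ such that $P_s^t=M^t_{x_s}$ for both $t$. There are unique $u^*,v^*\in J$ such that, for both $t$, $M^t_{u^*}$ and $M^t_{v^*}$ are the laws of $(Y_t,D)$ given $\varepsilon=0$ and $\varepsilon=1$. They satisfy $e_s=(x_s-u^*)/(v^*-u^*)$. With $\bar x\equiv\E[x_S]$, Assumption~\ref{as:mon} holds if and only if $(u,v)=(u^*,v^*)$ satisfies
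\begin{equation}\label{eq:order}
(v-\bar x)^2\pi(u)(1-\pi(u))>(\bar x-u)^2\pi(v)(1-\pi(v)).
\end{equation}
\end{lemma}

We call $(u^*,v^*)$ the \emph{poles} of the structure. The positions $x_s$ are observable. The DID estimand is $\theta_s\equiv\theta(x_s)$ in source $s$ and $\theta_{DID}=\theta(\bar x)$ in the pooled data.

\section{Identifying the treatment effect from several sources}\label{sec:id}

\subsection{Arbitrary Misclassification}
Let $\F$ be the set of $(u,v)\in J^2$ such that every $x_s$ lies weakly between $u$ and $v$ and
\begin{equation}\label{eq:cap}
\frac{v-x_s}{v-u}\big\{M_u(Y_0\in A,D=d)-M_u(Y_1\in A',D=d)\big\}\le P_s(Y_0\in A,Y_1\notin A',D=d)
\end{equation}
for all $s$, $d$, and Borel sets $A,A'$. Define
\[
\Psi(u,v)\equiv\frac{(v-\bar x)\pi(u)\theta(u)-(\bar x-u)(1-\pi(v))\theta(v)}{(v-\bar x)\pi(u)+(\bar x-u)(1-\pi(v))}.
\]
Let $[\underline x,\overline x]\equiv\{x:M_x\ge0\}$. If $\iota_{ss'}$ is the infimum of $P_s(E)/P_{s'}(E)$ over events with $P_{s'}(E)>0$, then $\underline x=-\iota_{01}/(1-\iota_{01})$ and $\overline x=1/(1-\iota_{10})$. To keep these endpoints distinct from the pooled position $\bar x$, we write them as $x_L$ and $x_U$ from now on.

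\begin{theorem}\label{thm:sharp}
Under Assumptions~\ref{as:ex}--\ref{as:pt}, the sharp identified set for the ATT is
\[
\{\Psi(u,v):(u,v)\in\F\}.
\]
It is a union of two intervals. The pairs with $u<v$ give the sharp set when $e_0<e_1$ is known, and those with $u>v$ give it when $e_0>e_1$ is known. Imposing Assumption~\ref{as:mon} amounts to adding \eqref{eq:order} to the definition of $\F$ in the displayed set. Under the joint form of Assumption~\ref{as:ex}, the same statements hold with \eqref{eq:cap} replaced by $u,v\in[x_L,x_U]$.
\end{theorem}

DK's construction gives each arm its own two parameters, and then lets the two stratum ATTs and their weight vary separately. Theorem~\ref{thm:sharp} shows that one pair $(u,v)$ determines all of these quantities.

\subsection{Nondifferential Misclassification}
Define the violation of parallel trends in the recorded treatment by
\[
B\equiv\E[Y_1(0)-Y_0(0)\mid D=1]-\E[Y_1(0)-Y_0(0)\mid D=0].
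\]
Suppose that $Y_1$ is not independent of $(D,S)$. Choose any $h$ such that $h(Y_1)$ is integrable and $\E[h(Y_1)\mid D,S]$ is not constant. Usually $h(y)=y$ will do. For $d\in\{0,1\}$, set
\begin{equation}\label{eq:wald}
b_d\equiv\frac{\E[Y_0\mid D=d,S=1]-\E[Y_0\mid D=d,S=0]}{\E[h(Y_1)\mid D=d,S=1]-\E[h(Y_1)\mid D=d,S=0]},\qquad Z\equiv Y_0-\frac{b_0+b_1}{2}\,h(Y_1).
\end{equation}

\begin{theorem}\label{thm:nd}
Suppose that Assumptions~\ref{as:ex}--\ref{as:nd} hold and that $Y_1$ is not independent of $(D,S)$. Then the denominators in \eqref{eq:wald} are nonzero, and the following hold.
\begin{enumerate}
\item[(i)] $B$ is identified, with $B=\E[Z\mid D=0]-\E[Z\mid D=1]$. It is nonzero if and only if $b_0\ne b_1$ and $\pi_0\ne\pi_1$.
\item[(ii)] If $B\ne0$, the poles are the two roots of the quadratic $c_Z$. The sharp identified set consists of the values of $\theta$ at these roots, which are $ATT$ and $-ATT$.
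\item[(iii)] If $B=0$, the sharp identified set is
\[
\big\{\tau:\ \max_s|\theta_s|\le|\tau|\le\tau_U\big\},\qquad\tau_U\equiv\max\{|\theta(u)|:(u,v)\in\F,\ \theta(u)=-\theta(v)\}.
\]
Under the joint form of Assumption~\ref{as:ex}, this holds with $\tau_U=\min\{|\theta(x_L)|,|\theta(x_U)|\}$.
\item[(iv)] If Assumption~\ref{as:mon} also holds, the sharp set is the part of the set in (ii) or (iii) that has the sign of $\theta_{DID}-B$. In particular, if $B\ne0$, the ATT is point identified as $\theta(u)$, where $(u,v)$ are the roots of $c_Z$ ordered by \eqref{eq:order}. The error rates $e_s$ are then point identified as well.
\end{enumerate}
\end{theorem}

To see why the theorem holds,\footnote{In the excluded case where $Y_1\indep(D,S)$, Lemmas~\ref{lem:split} and~\ref{lem:complete} show directly that the sharp set under Assumptions~\ref{as:ex}--\ref{as:nd} is $\{\theta(u):(u,v)\in\F,\ \theta(u)=-\theta(v)\}$.} note that under Assumption~\ref{as:nd}, $\E[Y_1(0)\mid D^*,\varepsilon]$ depends only on $D^*$. Under Assumption~\ref{as:pt}, the mean untreated trend depends only on $\varepsilon$. The mean baseline outcome is their difference, so it is additive:
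\begin{equation}\label{eq:add}
\E[Y_0\mid D^*,\varepsilon]=\mu+\beta D^*+\gamma\varepsilon,\qquad\E[Y_1\mid D^*,\varepsilon]=\nu+\delta D^*,\qquad ATT=\delta-\beta.
\end{equation}
A noisier source has more errors in both arms. These errors lower the truly treated share in one arm and raise it in the other. Averaging the two Wald ratios in \eqref{eq:wald} therefore cancels $\gamma$ and produces a variable $Z$ whose mean depends only on $\varepsilon$. Its covariance with $D$ vanishes at both poles.

The proof shows that $B=0$ exactly when $\gamma=0$ or $q_0+q_1=1$. The assumptions imply neither equality. For example, $\gamma\ne0$ can arise when treatment is imputed from baseline records, so that errors are related to a transitory baseline shock. If errors are nondifferential at baseline too, then $\gamma=0$ and part (iii) applies.

\subsection{Arbitrary Misclassification with Earlier Periods}
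Suppose that an earlier untreated outcome $Y_{-1}$ is observed. Include it in $P_s$ and $M_x$, and let $W\equiv Y_0-Y_{-1}$. The next result does not use Assumption~\ref{as:nd}.

\begin{theorem}\label{thm:pre}
Suppose that Assumptions~\ref{as:ex}--\ref{as:pt} and~\ref{as:mon} hold, that Assumption~\ref{as:ex} also holds for $t=-1$, and that $\E[W\mid D^*,\varepsilon]$ does not depend on $D^*$. If $\E[W\mid D=1]\ne\E[W\mid D=0]$, then the ATT is point identified as $\Psi(u,v)$, where $(u,v)$ are the two roots of $c_W$ ordered by \eqref{eq:order}. Otherwise $c_W$ is identically zero.
\end{theorem}

Point identification in Theorems~\ref{thm:nd} and~\ref{thm:pre} uses differences in the composition of the sources. Suppose instead that they sample one population, so that $S\indep V$, where $V$ collects $D^*$ and all potential outcomes. Under Assumptions~\ref{as:ex} and~\ref{as:rel}, the law of $(Y_t(0),Y_t(1),D^*)$ is then a two-component mixture that does not change with its weight $e_s$. The components must coincide, so $\varepsilon\indep(Y_t(0),Y_t(1),D^*)$ for each $t$. To allow differential errors in a common population, we therefore replace Assumptions~\ref{as:ex}--\ref{as:pt} by the following condition.

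\begin{assumption}[Common population with $k$ error mechanisms]\label{as:cp}
$S\indep V$, the trend $\E[Y_1(0)-Y_0(0)\mid D^*]$ is constant, and
\[
\Pp(\varepsilon=1\mid V,S=s)=\sum_{j=1}^k\lambda_{sj}g_j(V)
\]
for unknown constants $\lambda_{sj}\ge0$ and unknown bounded functions $g_j\ge0$.
\end{assumption}

The functions $g_j$ may depend on outcomes and treatment effects in any way. The case $k=1$ keeps source exogeneity only among the misclassified. The case $k=2$ lets false positive and false negative rates vary separately across sources.

\begin{theorem}\label{thm:common}
Suppose that Assumption~\ref{as:cp} holds.
\begin{enumerate}
\item[(i)] With two periods, $k=1$, and $P_0\ne P_1$, each $P_s$ equals $M_{x_s}$ for a unique $x_s$. The sharp identified set is
\[
\big\{\theta(u):\ u\in J\cap\big([x_L,\min_sx_s]\cup[\max_sx_s,x_U]\big)\big\}.
\]
\item[(ii)] Let $W$ be an observed vector of pre-treatment outcome changes with $\Cov(D^*,W)=0$. Suppose that the affine hull of the vectors $\Gamma_s\equiv\Cov(D,W\mid S=s)$ has dimension $k$. Then there are real weights with $\sum_s\omega_s=1$ and $\sum_s\omega_s\Gamma_s=0$. For any such weights,
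\[
ATT=\frac{\sum_s\omega_s\Cov(D,\Delta\mid S=s)}{q(1-q)},\qquad q\equiv\sum_s\omega_s\pi_s.
\]
\end{enumerate}
\end{theorem}

\section{Inference}\label{sec:inf}

The identified set in Theorem~\ref{thm:nd} can jump from a point to an interval at $B=0$, so inference should not presume either case. Let $\mathcal M$ be the class of structures that satisfy Assumptions~\ref{as:ex}--\ref{as:mon}, have two sources, and have observed outcomes in $[0,1]$. For $L\in\mathcal M$, let $m(L)$ collect the twelve moments $\E_L[\one\{S=s,D=d\}(1,Y_0,Y_1)]$. Let $\hat m$ be their averages in an i.i.d.\ sample of size $n$, and define
\[
CS_n\equiv\Big\{ATT(L):\ L\in\mathcal M,\ \|m(L)-\hat m\|_\infty\le\sqrt{\log(24/\alpha)/(2n)}\Big\}.
\]
This is a finite-dimensional projection. Both $m$ and the ATT are polynomials in $\Pp(S=1)$, $e_0$, $e_1$, $q_0$, $q_1$, and the five coefficients in \eqref{eq:add}.

Call $L\in\mathcal M$ \emph{$\eta$-regular} if $\Pp(S=s)$, $q_\ell$, $1-q_\ell$, $|e_1-e_0|$, $|\delta|$, and $\bar\rho$ are all at least $\eta$. This places no lower bound on $|B|$. With $1/0=\infty$, put
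\[
R_n(L)\equiv\frac1{\sqrt n}+|ATT|\min\Big\{1,\frac1{\sqrt n\,|B|}\Big\}.
\]

\begin{theorem}\label{thm:inf}
Fix $\alpha\in(0,1/2)$ and $\eta>0$. There is a constant $C$, depending only on $(\alpha,\eta)$, such that the following hold for all $n$.
\begin{enumerate}
\item[(i)] $\Pp_L(ATT\in CS_n)\ge1-\alpha$ for every $L\in\mathcal M$.
\item[(ii)] If $L$ is $\eta$-regular, then $\E_L[\diam CS_n]\le CR_n(L)$.
\item[(iii)] Suppose that $L$ is $\eta$-regular, satisfies the joint form of Assumption~\ref{as:ex}, and has $e_0,e_1\in[\eta,1-\eta]$ and $\E[\Var(Y_0\mid Y_1,D^*,\varepsilon)\mid D^*,\varepsilon]\ge\eta$. Then every confidence set with coverage at least $1-\alpha$ over $\mathcal M$ has expected diameter at least $R_n(L)/C$ under $L$.
\end{enumerate}
\end{theorem}

At such structures, and for a fixed nonzero ATT, point identification yields shrinking confidence sets exactly when $\sqrt n\,|B|\to\infty$.

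\section{Numerical Illustration}\label{sec:ex}

Take two equally likely sources with $e_0=1/10$ and $e_1=1/4$. Let $D^*$ be Bernoulli$(1/4)$ and independent of $(\varepsilon,S)$. Given $(D^*,\varepsilon,S)$, let $Y_0$, $Y_1(0)$, and $Y_1(1)$ be independent Bernoulli variables with means
\[
0.2+0.1D^*+0.5\varepsilon,\qquad0.4+0.1D^*,\qquad0.6.
\]
Assumptions~\ref{as:ex}--\ref{as:mon} hold and $ATT=0.1$. Table~\ref{tab:ex} shows that both sources give the wrong sign.

\begin{table}[ht]
\centering
\caption{Population moments in the example}\label{tab:ex}
\begin{tabular}{ccccc}
\toprule
Source&$\pi_s$&$\E[(Y_0,Y_1)\mid D=1,S=s]$&$\E[(Y_0,Y_1)\mid D=0,S=s]$&$\theta_s$\\
\midrule
0&$3/10$&$(2/5,\ 11/20)$&$(31/140,\ 57/140)$&$-1/28$\\
1&$3/8$&$(1/2,\ 1/2)$&$(13/50,\ 21/50)$&$-4/25$\\
\bottomrule
\end{tabular}
\end{table}

With $h(y)=y$, the table gives $b_0=3$ and $b_1=-2$. Hence $Z=Y_0-Y_1/2$ and
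\[
c_Z(x)=\tfrac{3}{1600}(2+3x)(6-x).
\]
The roots are $-2/3$ and $6$. Either Assumption~\ref{as:mon} or knowledge that $e_0<e_1$ selects $u=-2/3$, and $\theta(-2/3)=0.1$.

Appendix~\ref{app:ex} computes DK's bounds when $e_0<e_1$ is known. Under Assumptions~\ref{as:ex}--\ref{as:nd}, their set is $[-11/60,79/140]\approx[-0.18,0.56]$, while the sharp set is $\{0.1\}$. Under Assumptions~\ref{as:ex}--\ref{as:pt}, their set contains that same interval, while the sharp set lies inside $[-1/28,0.53]$. Both improvements are therefore strict.

\section{Conclusion}\label{sec:con}

Under source exogeneity, relevance, and parallel trends within strata, the ATT depends on the unknown structure only through two points on an observable line. This yields the sharp identified set. With nondifferential errors, monotonicity, and an informative post-treatment outcome, a failure of parallel trends in the recorded treatment locates both points and identifies the ATT. A nonzero placebo DID can play the same role under differential errors.

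These results attribute any failure of parallel trends to misclassification. They offer no protection against a failure in the true treatment. Allowing bounded departures of that kind is a natural next step.

\appendix
\section{Proofs of the main results}

\subsection{Proof of Lemma~\ref{lem:line} and basic identities}
Relevance implies $0<\Pp(\varepsilon=1)<1$. Let $Q^t_\ell$ be the law of $(Y_t,D)$ given $\varepsilon=\ell$. Assumption~\ref{as:ex} gives $P^t_s=(1-e_s)Q_0^t+e_sQ_1^t$. Since sources $0$ and $1$ differ, $e_0\ne e_1$ and $Q_0^t\ne Q_1^t$ for some $t$. With $z=z(x)\equiv e_0+x(e_1-e_0)$, we have
\[
M_x^t=(1-z)Q_0^t+zQ_1^t,\qquad\pi(x)=q_0+\kappa z,\qquad\kappa\equiv1-q_0-q_1.
\]
Thus $x_s$, $u^*$, and $v^*$ are the unique solutions of $z=e_s$, $z=0$, and $z=1$. This gives the formula for $e_s$. For $x\in J$, define
\[
a_1(x)\equiv\frac{z(1-q_1)}{\pi(x)},\qquad a_0(x)\equiv\frac{zq_1}{1-\pi(x)},\qquad\rho(x)\equiv1-a_1(x)-a_0(x).
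\]
Then $a_d(x_s)=\Pp(\varepsilon=1\mid D=d,S=s)$ and $a_d(\bar x)=\Pp(\varepsilon=1\mid D=d)$. Writing $z'=z(x')$ and clearing denominators gives
\begin{gather}
a_1(x)-a_1(x')=\frac{(z-z')q_0(1-q_1)}{\pi(x)\pi(x')},\qquad a_0(x)-a_0(x')=\frac{(z-z')q_1(1-q_0)}{(1-\pi(x))(1-\pi(x'))},\label{eq:diff}\\
1-a_1(x)-a_0(x')=\frac{N(x,x')}{\pi(x)(1-\pi(x'))},\qquad a_1(x)-a_0(x)=\frac{\kappa z(1-z)}{\pi(x)(1-\pi(x))},\label{eq:N}
\end{gather}
where $N(x,x')\equiv(1-z)(1-z')q_0(1-q_0)-zz'q_1(1-q_1)$ is symmetric.

Relevance and \eqref{eq:diff} imply $q_0,q_1\in(0,1)$. Since $\pi(u^*)=q_0$ and $\pi(v^*)=1-q_1$, both poles lie in $J$. Finally, $\bar\rho=\rho(\bar x)$ has the sign of $N(\bar x,\bar x)$, which gives \eqref{eq:order}.\qed

\medskip
We record two consequences. First, by \eqref{eq:diff}, $\rho$ is strictly decreasing in $z$ on $J$, with $\rho(u^*)=1$ and $\rho(v^*)=-1$. Second, let $G$ be a sum of integrable functions of single-period outcomes, with $\E[G\mid D^*,\varepsilon]=f_0+f_1D^*+f_2\varepsilon$. Given $D=d$, the measure $M_x^t$ puts weight $1-a_d(x)$ on the cell $(D^*,\varepsilon)=(d,0)$ and weight $a_d(x)$ on the cell $(1-d,1)$. Hence, on $J$,
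\begin{gather}
M_x[G\mid D=1]=f_0+f_1+(f_2-f_1)a_1(x),\qquad M_x[G\mid D=0]=f_0+(f_1+f_2)a_0(x),\label{eq:arm}\\
c_G(x)=f_1\rho(x)\pi(x)(1-\pi(x))+f_2\kappa z(1-z).\label{eq:cov}
\end{gather}

\subsection{Two constructions}
Let $(u,v)\in J^2$ have every $x_s$ between its coordinates, and put $\tilde e_s\equiv(x_s-u)/(v-u)$. Note that $|v-u|\ge1$, because $x_0=0$ and $x_1=1$. A \emph{split at $(u,v)$} is a binary variable $\tilde\varepsilon$, jointly distributed with the data, such that for all $s$ and $t$,
\begin{equation}\label{eq:split}
\Pp((Y_t,D)\in\cdot\,,\ \tilde\varepsilon=0\mid S=s)=(1-\tilde e_s)M_u^t.
\end{equation}
Subtracting from $P_s^t$ shows that the corresponding measure for $\tilde\varepsilon=1$ is $\tilde e_sM_v^t$.

\begin{lemma}\label{lem:split}
A split at $(u,v)$ exists if and only if $(u,v)\in\F$. The set $\F$ is symmetric. A pair stays in $\F$ when its coordinates move toward each other, as long as every $x_s$ remains between them.
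\end{lemma}

\begin{proof}
Suppose a split exists. Multiply the inequality
\[
\one\{Y_0\in A\}-\one\{Y_1\in A'\}\le\one\{Y_0\in A,Y_1\notin A'\}
\]
by $\one\{D=d,\tilde\varepsilon=0\}$ and take expectations given $S=s$. This gives \eqref{eq:cap}.

The converse is a marginal problem of the kind solved by \citet{Kellerer} and \citet{Strassen}. We include the short argument. Fix $(s,d)$. Let $\Sigma\equiv P_s(\cdot\,,D=d)$ on $\mathbb R^2$ and $\Lambda_t\equiv(1-\tilde e_s)M_u(Y_t\in\cdot\,,D=d)$. The two $\Lambda_t$ have the same total mass $w$, and \eqref{eq:cap} reads
\[
\Lambda_0(A)-\Lambda_1(A')\le\Sigma(A\times(A')^c).
\]
Taking $A=\emptyset$ shows $\Lambda_1\ge0$, and taking $A'=\mathbb R$ shows $\Lambda_0\ge0$.

Take nested finite partitions of $\mathbb R$ that generate the Borel sets. For the $j$th partition, form a network with two layers of cells. Join the origin to each $I$ with capacity $\Lambda_0(I)$, each $I$ to each $I'$ with capacity $\Sigma(I\times I')$, and each $I'$ to the sink with capacity $\Lambda_1(I')$. Every cut has capacity of the form
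\[
w-\Lambda_0(A)+\Sigma(A\times(A')^c)+\Lambda_1(A')\ge w.
\]
By the max-flow min-cut theorem there is a flow of value $w$. Dividing it by $\Sigma(I\times I')$ gives a step function $\phi_j\in[0,1]$ such that the marginals of $\phi_j\Sigma$ agree with $\Lambda_0$ and $\Lambda_1$ on the partition. Any weak limit point $\phi$ in $L^2(\Sigma)$ lies in $[0,1]$, and $\phi\Sigma$ has marginals $\Lambda_0$ and $\Lambda_1$. Setting $\tilde\varepsilon=0$ with probability $\phi(Y_0,Y_1)$ on $\{S=s,D=d\}$ gives a split.

Symmetry follows by using $1-\tilde\varepsilon$. For the last claim, let $u'=u+a(v-u)$ and $v'=u+b(v-u)$, where $0\le a\le\tilde e_s\le b\le1$ for all $s$. Define $e_s'$ by $\tilde e_s=(1-e'_s)a+e'_sb$. Given $S=s$, use independent randomization to set $\varepsilon'=0$ with probability
\[
\frac{(1-e'_s)(1-a)}{1-\tilde e_s}\ \text{ if }\tilde\varepsilon=0,\qquad\frac{(1-e'_s)a}{\tilde e_s}\ \text{ if }\tilde\varepsilon=1.
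\]
Both numbers lie in $[0,1]$, with the convention $0/0=0$. The measure in \eqref{eq:split} becomes $(1-e'_s)\{(1-a)M_u^t+aM_v^t\}=(1-e'_s)M^t_{u'}$, as required.
\end{proof}

\begin{lemma}\label{lem:complete}
Consider a law of $(Y_0,Y_1,D,S,\tilde\varepsilon)$ such that $S\indep(Y_t,D)\mid\tilde\varepsilon$ for both $t$, all four cells of $(D,\tilde\varepsilon)$ have positive probability, and $\Pp(\tilde\varepsilon=1\mid S)$ is not constant. Put $\tilde D\equiv|D-\tilde\varepsilon|$ and
\[
\tau_\ell\equiv\E[\Delta\mid\tilde D=1,\tilde\varepsilon=\ell]-\E[\Delta\mid\tilde D=0,\tilde\varepsilon=\ell].
\]
This law extends to a structure with $(D^*,\varepsilon)=(\tilde D,\tilde\varepsilon)$ that satisfies Assumptions~\ref{as:ex}--\ref{as:pt} and has stratum ATTs $\tau_0$ and $\tau_1$. The structure satisfies the joint form if $S\indep(Y_0,Y_1,D)\mid\tilde\varepsilon$. It satisfies Assumption~\ref{as:nd} if $Y_1\indep\tilde\varepsilon\mid\tilde D$ and $\tau_0=\tau_1$.
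\end{lemma}

\begin{proof}
Set $Y_0(0)=Y_0(1)=Y_0$. On $\{\tilde D=0\}$, set $(Y_1(0),Y_1(1))=(Y_1,0)$. On $\{\tilde D=1,\tilde\varepsilon=\ell\}$, set $(Y_1(0),Y_1(1))=(y_\ell,Y_1)$, where
\[
y_\ell\equiv\E[Y_1\mid\tilde D=1,\tilde\varepsilon=\ell]-\tau_\ell.
\]
Each vector $(Y_t(0),Y_t(1),\tilde D)$ is a function of $(Y_t,D,\tilde\varepsilon)$, which gives the claims about exogeneity. The choice of $y_\ell$ gives Assumption~\ref{as:pt} and the stated effects. Since all four cells have positive probability, Bayes' rule makes $\Pp(\tilde\varepsilon=1\mid D=d,S)$ strictly increasing in $\Pp(\tilde\varepsilon=1\mid S)$, which gives relevance. Under the last conditions, $y_0=y_1$, and Assumption~\ref{as:nd} follows.
\end{proof}

A split at $(u,v)$ satisfies the hypotheses of Lemma~\ref{lem:complete}, with $\tau_0=\theta(u)$ and $\tau_1=-\theta(v)$.

\subsection{Proof of Theorem~\ref{thm:sharp}}
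Take an admissible structure with poles $(u,v)$. Its error indicator is a split, so $(u,v)\in\F$. We have $D=D^*$ on $\{\varepsilon=0\}$ and $D=1-D^*$ on $\{\varepsilon=1\}$. By Assumption~\ref{as:pt}, the stratum ATTs are therefore $\theta(u)$ and $-\theta(v)$. Also,
\[
\Pp(D^*=1,\varepsilon=0)=\frac{v-\bar x}{v-u}\,\pi(u),\qquad\Pp(D^*=1,\varepsilon=1)=\frac{\bar x-u}{v-u}\,(1-\pi(v)).
\]
Hence $ATT=\Psi(u,v)$. Conversely, by Lemmas~\ref{lem:split} and~\ref{lem:complete}, every pair in $\F$ is the pair of poles of an admissible structure.

The claims about ranking follow from $e_1-e_0=1/(v-u)$, and the claim about monotonicity follows from Lemma~\ref{lem:line}. By Lemma~\ref{lem:split}, $\F\cap\{u<v\}$ is star-shaped about $(\min_sx_s,\max_sx_s)$, and $\F\cap\{u>v\}$ is its reflection. Since $\Psi$ is continuous, the image of each part is an interval.

Under the joint form, the mixture identity holds for the law of $(Y_0,Y_1,D)$. Thus $P_s=M_{x_s}$ and $M_u,M_v\ge0$, so $u,v\in[x_L,x_U]$. Conversely, take $u,v\in J\cap[x_L,x_U]$ with every $x_s$ between them. Draw $\tilde\varepsilon$ as Bernoulli$(\tilde e_S)$, and then draw $(Y_0,Y_1,D)$ from $M_u$ if $\tilde\varepsilon=0$ and from $M_v$ otherwise. We call this the \emph{joint split}. It reproduces the observed law, and Lemma~\ref{lem:complete} applies. The modified $\F$ is again symmetric and closed under inward moves, so the remaining claims follow as before.\qed

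\subsection{Proof of Theorem~\ref{thm:nd}}
Let $F_d$ be the law of $Y_1$ given $D^*=d$. By Assumption~\ref{as:nd}, it is also the law given $(D^*,\varepsilon)=(d,\ell)$. Hence
\begin{equation}\label{eq:F}
M_x(Y_1\in\cdot\mid D=d)=(1-a_d(x))F_d+a_d(x)F_{1-d}.
\end{equation}
The choice of $h$ implies $\delta_h\equiv\int h\,d(F_1-F_0)\ne0$.

\emph{Part (i).} By \eqref{eq:diff} and \eqref{eq:arm}, the denominators in \eqref{eq:wald} are nonzero. Using \eqref{eq:add},
\[
b_1=\frac{\beta-\gamma}{\delta_h},\qquad b_0=\frac{\beta+\gamma}{\delta_h}.
\]
Therefore $Z=Y_0-(\beta/\delta_h)h(Y_1)$, and $\E[Z\mid D^*,\varepsilon]$ is a constant plus $\gamma\varepsilon$. Applying \eqref{eq:cov} to $Z$ and to $\Delta$ gives
\begin{equation}\label{eq:key}
c_Z(x)=\gamma\kappa z(1-z),\qquad\theta(x)=\rho(x)\,ATT-\frac{c_Z(x)}{\pi(x)(1-\pi(x))}.
\end{equation}
The first identity extends from $J$ to $\mathbb R$ because both sides are polynomials. By \eqref{eq:add} and Assumption~\ref{as:pt}, the mean untreated trend given $(D^*,\varepsilon)$ is $\nu-\mu-\gamma\varepsilon$. With \eqref{eq:N}, this yields
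\begin{equation}\label{eq:B}
B=-\gamma\{a_1(\bar x)-a_0(\bar x)\}=-\frac{c_Z(\bar x)}{\pi(\bar x)(1-\pi(\bar x))}=\E[Z\mid D=0]-\E[Z\mid D=1].
\end{equation}
Since $z(\bar x)=\Pp(\varepsilon=1)\in(0,1)$, we have $B\ne0$ if and only if $\gamma\kappa\ne0$. Part (i) follows from $b_0-b_1=2\gamma/\delta_h$ and $\pi_1-\pi_0=\kappa(e_1-e_0)$.

\emph{Part (ii).} The objects $B$ and $c_Z$ depend only on the observed law. If $B\ne0$, then \eqref{eq:key} shows that the poles of every admissible structure are the two roots of $c_Z$, in some order. The ATT of that structure is the value of $\theta$ at its first pole. We have $\theta(u^*)=ATT$ and $\theta(v^*)=-ATT$. The second value is attained by applying Lemma~\ref{lem:complete} to $\tilde\varepsilon=1-\varepsilon$.

\emph{Part (iii).} We begin with a fact that holds for every value of $B$. By \eqref{eq:N},
\[
\rho(u)+\rho(v)=N(u,v)\Big\{\frac1{\pi(u)(1-\pi(v))}+\frac1{\pi(v)(1-\pi(u))}\Big\}.
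\]
If the left side is zero, then $N(u,v)=0$, so $a_d(u)+a_{1-d}(v)=1$ for both $d$. By \eqref{eq:F}, it follows that
\begin{equation}\label{eq:match}
\text{every split at a pair with $\rho(u)=-\rho(v)$ has }Y_1\indep\tilde\varepsilon\mid\tilde D.
\end{equation}

Next, $\F$ is compact. The set $K\equiv\{x:M_x^1\ge0\}$ is a closed interval, and it is bounded because $P_0^1\ne P_1^1$. If $x\in K$ and $\pi(x)=0$, then
\[
(1-z)q_0F_1+z(1-q_1)F_0=0.
\]
This is impossible because distinct probability measures are linearly independent. The case $\pi(x)=1$ is excluded in the same way. Thus $[x_L,x_U]\subset K\subset J$. By Lemma~\ref{lem:split}, $\F\subset K^2$, and its defining inequalities are closed conditions.

Now let $B=0$, so that $\theta=\rho\cdot ATT$ by \eqref{eq:key}. Every admissible structure has poles $(u,v)\in\F$ and effect $\theta(u)=-\theta(v)$. If $ATT=0$, then $\theta$ vanishes identically and the claim follows. Otherwise, \eqref{eq:match} and Lemma~\ref{lem:complete} show that the sharp set is exactly $ATT\cdot\mathcal R$, where
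\[
\mathcal R\equiv\{\rho(u):(u,v)\in\F,\ \rho(u)=-\rho(v)\}.
\]
This set is compact and symmetric, and it contains $1$. Since $\rho$ is continuous and strictly monotone, a pair with $\rho(u)=-\rho(v)=r$ encloses every $x_s$ if and only if $|r|\ge r_0\equiv\max_s|\rho(x_s)|$. Lowering $|r|$ moves both coordinates inward. Lemma~\ref{lem:split} therefore gives $\mathcal R=\{r:r_0\le|r|\le\max\mathcal R\}$, which is the claim.

Under the joint form, we use joint splits and the same argument applies. The numbers $\rho(x_L)$ and $\rho(x_U)$ have opposite signs because $[x_L,x_U]$ contains both poles. Hence $\max\mathcal R=\min\{|\rho(x_L)|,|\rho(x_U)|\}$.

\emph{Part (iv).} By \eqref{eq:key} and \eqref{eq:B}, every structure that satisfies Assumptions~\ref{as:ex}--\ref{as:nd} and generates the data has $\theta_{DID}-B=\bar\rho\cdot ATT$. The left side is identified. If the true ATT is zero, the sets in (ii) and (iii) equal $\{0\}$. Otherwise the left side is nonzero, and a structure has $\bar\rho>0$ exactly when its ATT has the same sign as the left side. The ordering of the roots and the formula for $e_s$ come from Lemma~\ref{lem:line}.\qed

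\subsection{Proof of Theorem~\ref{thm:pre}}
The mixture identity for $M_x^t$ now holds for $t=-1$ as well. Thus \eqref{eq:cov} applies to $W$ with $f_1=0$, and $c_W(x)=f_2\kappa z(1-z)$. The placebo DID equals $c_W(\bar x)/\{\pi(\bar x)(1-\pi(\bar x))\}$, and $0<z(\bar x)<1$. If the placebo DID is zero, then $f_2\kappa=0$ and $c_W$ vanishes identically. Otherwise the roots of $c_W$ are $u^*$ and $v^*$. The true ordering satisfies \eqref{eq:order}, and exchanging $u$ and $v$ reverses that strict inequality. Finally, $ATT=\Psi(u^*,v^*)$ by the proof of Theorem~\ref{thm:sharp}.\qed

\subsection{Proof of Theorem~\ref{thm:common}}
Assumption~\ref{as:cp} gives
\begin{equation}\label{eq:lin}
\E[D\mid V,S=s]=D^*+(1-2D^*)\sum_j\lambda_{sj}g_j(V),
\end{equation}
and the law of $V$ does not depend on $s$. Write $\lambda_s\equiv(\lambda_{s1},\dots,\lambda_{sk})'$.

\emph{Part (i).} Let $P^*$ be the law of $(Y_0,Y_1,D^*)$. By \eqref{eq:lin}, $P_s=P^*+\lambda_sH$ for a fixed signed measure $H$. Hence $P_s=M_{x_s}$ and $P^*=M_u$, where $x_s-u=\lambda_s/(\lambda_1-\lambda_0)$. These differences are all nonnegative or all nonpositive, and $M_u$ is a probability measure with $\pi(u)\in(0,1)$. So $u$ lies in the stated set. Parallel trends gives $ATT=\theta(u)$.

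Conversely, take $u$ in that set. The law of $Y\equiv(Y_0,Y_1)$ is the same in all sources. Let
\[
p_x(Y)\equiv(1-x)P_0(D=1\mid Y)+xP_1(D=1\mid Y).
\]
Since $M_u\ge0$, we have $p_u\in[0,1]$ almost surely. Draw $Y$, $S$, and a uniform variable $U$ independently, and set
\[
D^*=\one\{U\le p_u(Y)\},\qquad D=\one\{U\le p_{x_S}(Y)\}.
\]
This reproduces the observed law. Given $Y$ and $S=s$, the events $\{D^*=0,\varepsilon=1\}$ and $\{D^*=1,\varepsilon=1\}$ have probabilities $(p_{x_s}-p_u)^+$ and $(p_{x_s}-p_u)^-$. Both are proportional to $|x_s-u|$, because all $x_s$ lie on one side of $u$.

Set $Y_1(1)=0$ on $\{D^*=0\}$, and set $Y_1(0)=\E[Y_0\mid D^*=1]+\E[\Delta\mid D^*=0]$ on $\{D^*=1\}$. Let $s^\dagger$ be a source whose position is farthest from $u$. Then Assumption~\ref{as:cp} holds with $g_1(V)=\Pp(\varepsilon=1\mid V,S=s^\dagger)$ and $\lambda_s=|x_s-u|/|x_{s^\dagger}-u|$, and $ATT=\theta(u)$.

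\emph{Part (ii).} By \eqref{eq:lin}, $\Gamma_s=\Omega\lambda_s$, where the $j$th column of $\Omega$ is $\Cov((1-2D^*)g_j(V),W)$. The dimension condition forces $\Omega$ to have rank $k$ and the $\lambda_s$ to span $\mathbb R^k$ affinely. The required weights therefore exist, and any such weights satisfy $\sum_s\omega_s\lambda_s=0$. Using \eqref{eq:lin} again, $q=\Pp(D^*=1)$ and
\[
\sum_s\omega_s\Cov(D,\Delta\mid S=s)=\Cov(D^*,\Delta)=q(1-q)\,ATT.
\]
This proves the formula.\qed

\subsection{Proof of Theorem~\ref{thm:inf}}
Part (i) follows from Hoeffding's inequality and a union bound over the twelve moments. Below, all constants, including those in $O(\cdot)$, depend only on $(\alpha,\eta)$. We take $h(y)=y$. Under an $\eta$-regular structure, $\pi_s\in[\eta,1-\eta]$ and $\Pp(\varepsilon=1)\in[\eta^2,1-\eta^2]$. Hence \eqref{eq:key} and \eqref{eq:B} give
\begin{equation}\label{eq:comp}
C^{-1}|\gamma\kappa|\le|B|\le C|\gamma\kappa|\le C.
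\end{equation}

\emph{Part (ii).} Let $L'\in\mathcal M$, mark its quantities with primes, and set $\xi\equiv\|m(L')-m(L)\|_\infty$. We claim that
\begin{equation}\label{eq:mod}
|ATT'-ATT|\le C\xi+C|ATT|\min\{1,\xi/|B|\},
\end{equation}
where the minimum is $1$ if $B=0$. By \eqref{eq:add}, all effects lie in $[-2,2]$, so we may assume that $\xi$ is below a small constant.

Every cell of $(S,D)$ then has probability at least $\eta^2/2$ under both structures. Their conditional means therefore differ by $O(\xi)$. In particular, by \eqref{eq:diff} and \eqref{eq:arm}, the two sources differ under $L'$ as they do under $L$. The same identities show that each of
\[
\delta\bar\rho,\qquad\delta(e_1-e_0)q_0(1-q_1),\qquad\delta(e_1-e_0)q_1(1-q_0)
\]
is a difference of observed conditional means of $Y_1$, multiplied in the last two cases by observed probabilities. So each changes by $O(\xi)$ between $L$ and $L'$. Each has absolute value at least $\eta^4$ under $L$, and every factor has absolute value at most one. It follows that $L'$ is $(\eta^4/2)$-regular. Since $\bar\rho'>0$, it also follows that $\delta'$ has the sign of $\delta$.

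The denominators in \eqref{eq:wald} are thus bounded away from zero under both structures. Consequently, $\bar b\equiv(b_0+b_1)/2$ and the coefficients of $\pi$, $c_{Y_1}$, and $c_Z$ change by $O(\xi)$. Since $ATT=(1-\bar b)\delta$,
\[
|ATT'-ATT|\le C\xi+\eta^{-1}|ATT|\,|\delta'-\delta|.
\]
As $|\delta'-\delta|\le2$, it remains to show $|\delta'-\delta|\le C\xi/|B|$ when $\xi/|B|$ is below a small constant.

The first pole $u'$ of $L'$ is bounded and is a root of the polynomial $c_Z$ computed under $L'$. Hence $|c_Z(u')|\le C\xi$ under $L$. We have $\min\{|z|,|1-z|\}\le2|z(1-z)|$ for all real $z$. By \eqref{eq:key} and \eqref{eq:comp}, $u'$ is therefore within $C\xi/|B|$ of $u^*$ or of $v^*$.

The function $c_{Y_1}/\{\pi(1-\pi)\}=\delta\rho$ is uniformly Lipschitz near these poles, where it equals $\delta$ and $-\delta$. Its counterpart under $L'$ differs from it by $O(\xi)$ there and equals $\delta'$ at $u'$. So $\delta'$ is within $C\xi/|B|$ of $\delta$ or of $-\delta$. The second case is impossible, because $|\delta|\ge\eta$ and the signs agree. This proves \eqref{eq:mod}.

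Every structure that contributes to $CS_n$ has $\xi\le\xi_n\equiv\sqrt{\log(24/\alpha)/(2n)}+\|\hat m-m(L)\|_\infty$, and $\E_L[\xi_n]\le C/\sqrt n$. The right side of \eqref{eq:mod} is increasing and concave in $\xi$. Jensen's inequality gives (ii), with $\diam\emptyset=0$.

\emph{Part (iii).} We use the standard two-point argument \citep[as in][]{Low}. Suppose that $L'\in\mathcal M$ and that the $\chi^2$ divergence of its observed law from that of $L$ is at most $n^{-1}\log\{1+(1-2\alpha)^2\}$. The total variation distance between the two sample laws is then at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}\le(1-2\alpha)/2$. Under $L$, any valid set $CS$ contains both effects with probability at least $(1-2\alpha)/2$. Therefore
\begin{equation}\label{eq:two}
\E_L[\diam CS]\ge\tfrac12(1-2\alpha)\,|ATT'-ATT|.
\end{equation}

We construct alternatives by tilting the law of $(Y_0,Y_1)$ within latent cells. Suppose that a cell law has $\sigma^2\equiv\E[\Var(Y_0\mid Y_1)]\ge\eta$. For $|a|\le\eta$, multiply it by
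\[
1+a\,(Y_0-\E[Y_0\mid Y_1])/\sigma^2.
\]
The result is a probability law with the same marginal for $Y_1$, and the mean of $Y_0$ rises by $a$. Tilting one or more cells by $a$ produces a $\chi^2$ divergence of at most $a^2/\eta$ in the observed law.

For the first alternative, tilt both cells with $D^*=1$ by $a=c/\sqrt n$, where $c$ is a small constant. Lemma~\ref{lem:complete} gives $L'\in\mathcal M$ with $ATT'=ATT-a$. By \eqref{eq:two},
\begin{equation}\label{eq:low1}
n^{-1/2}\le C\,\E_L[\diam CS].
\end{equation}

For the second, put $\zeta\equiv c\min\{1,1/(\sqrt n|B|)\}$ and choose $u,v$ with $\rho(u)=-\rho(v)=1-\zeta$. By \eqref{eq:diff}, $-d\rho/dz\ge2\eta^2$ for $z\in[0,1]$. Hence $z(u)$ and $1-z(v)$ lie in $[0,\zeta/(2\eta^2)]$. If $c\le2\eta^3$, both sources lie between $u$ and $v$, so the joint split at $(u,v)$ exists. By \eqref{eq:match}, it has $Y_1\indep\tilde\varepsilon\mid\tilde D$. By \eqref{eq:key} and \eqref{eq:comp},
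\[
\tau_0=(1-\zeta)ATT+O(|B|\zeta),\qquad\tau_1=(1-\zeta)ATT+O(|B|\zeta),\qquad|B|\zeta\le c/\sqrt n.
\]

Each new cell law is a convex combination of two original cell laws. The functional $\sigma^2=\inf_g\E[(Y_0-g(Y_1))^2]$ is concave in the law, so it is still at least $\eta$ in each cell. Tilt the cell $(\tilde D,\tilde\varepsilon)=(1,1)$ by $a=\tau_1-\tau_0=O(c/\sqrt n)$. Both stratum effects then equal $\tau_0$. Lemma~\ref{lem:complete} gives a structure $L'$ that satisfies Assumptions~\ref{as:ex}--\ref{as:nd} and has $ATT'=\tau_0$.

The law of $(Y_1,D)$ is unchanged, so $\delta'\bar\rho'=\delta\bar\rho$. Since $\delta'=(1-\zeta)\delta$, we have $\bar\rho'>0$, and thus $L'\in\mathcal M$. For $c$ small enough, \eqref{eq:two} applies and gives
\[
\zeta\,|ATT|\le C\,\E_L[\diam CS]+Cn^{-1/2}.
\]
Combining this with \eqref{eq:low1} proves (iii).\qed

\section{Calculations for the numerical illustration}\label{app:ex}

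We impose the constraints of DK's Theorem~1 in both periods, together with $e_0<e_1$. In each arm, their candidate components are affine combinations of the two true components. We index a candidate by its weight $a$ on the misclassified component. Since outcomes are binary, their density constraints say that both means lie in $[0,1]$.

In arm $D=1$, the means of $(Y_0,Y_1)$ are $(0.3+0.4a,\ 0.6-0.2a)$, so $a\in[-3/4,7/4]$. The sources are at $a=1/4$ and $a=1/2$. The mean of $\Delta$ therefore ranges over $[3/20,3/4]$ for the correctly classified component, and over $[-3/4,0]$ for the misclassified one.

In arm $D=0$, the means are $(0.2+0.6a,\ 0.4+0.2a)$, so $a\in[-1/3,4/3]$. The sources are at $a=1/28$ and $a=1/10$. The corresponding ranges are $[13/70,1/3]$ and $[-1/3,4/25]$.

Taking differences, DK's sets for the two stratum ATTs are
\[
\mathcal A_0=[-11/60,\ 79/140],\qquad\mathcal A_1=[-1/3,\ 91/100].
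\]
Their nondifferential set is $\mathcal A_0\cap\mathcal A_1=\mathcal A_0$, and their set under arbitrary misclassification contains it.

For Theorem~\ref{thm:sharp}, we have $a_1=3z/(1+2z)$, $a_0=z/(3-2z)$, and $\theta=0.1-0.6a_1+0.4a_0$ for $z\in(-1/2,3/2)$. If $(u,v)\in\F$ and $u<v$, the ranges above force $z(u)\in[-1/6,1/10]$ and $z(v)\in[1/4,12/11]$.

As a function of $z$, $\theta$ is convex, with value $-0.25$ and slope $-0.15$ at $z=1/2$. It is therefore decreasing on the first range, and $\theta(u)\in[-1/28,0.53]$. On the second range, it lies above that tangent line and below the larger of its endpoint values, $-4/25$ and $17/1050$. Hence $-\theta(v)\in[-0.02,0.34]$. Since $\Psi(u,v)$ is a convex combination of $\theta(u)$ and $-\theta(v)$, the sharp set lies in $[-1/28,0.53]$.

\end{document}
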